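# Hierarchical Clustering: Axioms That Determine the Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dasgupta (2016) proposed to evaluate a hierarchical clustering by charging each similarity for the size of the cluster in which it is cut. Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu (2017) asked whether such a choice can be justified from first principles. They fixed an algebraic form for the objective, required that it be minimized by the true tree on noise-free data, and obtained an infinite family of *admissible* objectives.

We show that the choice becomes unique once noise is taken into account. We consider arbitrary methods that map similarities to trees, without assuming that they optimize anything. Besides three regularity conditions, we impose two requirements. The true tree must be recovered under the largest adversarial noise for which this is possible, and trees selected on each of two data sets must be the trees selected on their average. Exactly one method meets these requirements: minimization of Dasgupta's cost.

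It follows that no polynomial-time method satisfies the axioms unless P = NP. We also show that passing to another admissible objective does not restore tractability. It is NP-hard to find a tree that is optimal for even one admissible objective, and this holds even if the objective may be chosen after seeing the input.

## 1 Introduction

A hierarchical clustering arranges a set of points as the leaves of a binary tree, so that similar points are separated far from the root. Over the last decade, much of the theory of this problem has been organized around the cost function of Dasgupta (2016),
$$\operatorname{cost}(T;w)=\sum_{\{u,y\}} w(u,y)\,c_T(u,y).$$
Here $w(u,y)$ is the similarity of $u$ and $y$, and $c_T(u,y)$ is the size of the smallest cluster of $T$ containing both. Approximation algorithms, hardness results and comparisons of heuristics are all stated in terms of this function. Their relevance to clustering depends on whether it is the right function.

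### Choosing Among Objective Functions

Cohen-Addad et al. (2017) approached this question axiomatically. They considered objectives that charge $g(|A|,|B|)$ per unit of similarity across each split $(A,B)$ of the tree. They called an objective admissible if, on inputs generated from an ultrametric, its minimizers are the ground-truth trees.

Their characterization leaves two matters unresolved. First, the form of the objective is assumed, and their Remark 3.3 asks about other forms. Second, infinitely many functions $g$ qualify, and the axiom gives no reason to prefer Dasgupta's $g(a,b)=a+b$.

We address both by placing axioms on the *method*, that is, on the map from inputs to sets of output trees. Two axioms carry the content.

* **Robust admissibility.** The method returns the ground-truth tree, and still does so if every similarity is perturbed by less than half the smallest gap between consecutive levels of that tree. No method can tolerate more.
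* **Pooling.** If two similarity measurements on the same points lead to some common trees, then those are the trees returned for the average of the two measurements.

Each is easy to satisfy alone. Every admissible objective satisfies Pooling, because it is linear in $w$. Average-linkage is robustly admissible but violates Pooling. On the path $a,b,c,d$ with weights $(10,9,5)$ it returns $((a,b),(c,d))$, and it returns the same tree for weights $(5,9,10)$. On their average it begins by merging $b$ with $c$.

We prove that, for symmetric and continuous methods that are unaffected by an isolated point, the two axioms together force the method to return exactly the minimizers of Dasgupta's cost. The conclusion holds on all inputs, including those far from any ultrametric.

### Computational Results

Minimizing Dasgupta's cost is NP-hard, so the characterization is also an impossibility theorem for efficient methods. One might hope to give up some robustness and find an admissible objective that is tractable, perhaps one that a popular heuristic optimizes. We rule this out with a single reduction that works for all admissible objectives at once.

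### 1.1 Summary of Contributions

* **Uniqueness.** A method satisfies our five axioms if and only if it minimizes Dasgupta's cost (Theorem 3.1).
* **Sharpness.** Uniqueness fails if the noise tolerance $1/2$ is replaced by any smaller constant. It also fails without Pooling, Symmetry or Continuity (Proposition 6.1). We do not know whether the axiom on isolated points can be dropped.
* **Hardness.** Unless P = NP, no polynomial-time algorithm always outputs a tree that is optimal for some admissible cost function (Theorem 7.1).

### 1.2 Related Work

The closest work is that of Cohen-Addad et al. (2017). Tsukuba and Ando (2026) determine the admissible functions $g$ that are polynomials of degree at most two, and they introduce a further admissible family based on maximum similarities. Roch (2022) gives another broad class of objectives that recover ultrametrics. Each of these works starts from a prescribed form and arrives at a family. Wang and Wang (2018) write Dasgupta's cost as a sum over triples and use this to identify inputs beyond ultrametrics on which it behaves well. The easy direction of our theorem uses that decomposition. Dasgupta (2016) proved NP-hardness for his cost, and Charikar and Chatziafratis (2017) ruled out constant-factor approximation under the Small Set Expansion hypothesis.

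**On axioms more broadly.** Pooling is the consistency axiom of voting theory. Our model is the theorem of Young and Levenglick (1978) that Kemeny's rule is the only neutral, consistent Condorcet rule. From their work we take the strategy of viewing a rule as a partition into convex cones and identifying the hyperplanes between them. Barthélemy and McMorris (1986) use the same axiom to characterize the median consensus of a list of trees.

The noise tolerance we require is the optimal *safety radius* of phylogenetics (Atteson, 1999; Gascuel and McKenzie, 2004). In that field, Pardi, Guillemot and Gascuel (2010) show that balanced minimum evolution attains the optimal radius, and Bryant (2005) proves that the neighbor-joining criterion is unique among linear criteria.

Axioms in the style of Kleinberg (2002) lead elsewhere: to single-linkage (Carlsson and Mémoli, 2010) or to uncountably many methods (Kuroda et al., 2026). We know of no earlier derivation of Dasgupta's cost from axioms on methods.

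## 2 Preliminaries

### 2.1 Notation

Let $V$ be a set of $n\ge2$ points. An *input* $w$ assigns a nonnegative real to each unordered pair of points. We write $K_S$ for the indicator of the pairs inside $S$. For disjoint $A$ and $B$, we write $K_{A,B}$ for the indicator of the pairs in $A\times B$, and $\bar w(A,B)$ for the average of $w$ over those pairs.

A *tree* is a rooted binary tree with leaf set $V$ and unordered children. Its *clusters* are the leaf sets of its nodes. The tree whose root has subtrees $T_1$ and $T_2$ is written $(T_1,T_2)$. Distinct trees have distinct vectors $c_T$.

Suppose $T$ contains a subtree $((A,B),C)$, where we name subtrees by their leaf sets. The *rotation with pivot $A$* replaces it by $((A,C),B)$ and changes nothing else. We use the standard fact that any two trees on the same leaves are connected by rotations.

### 2.2 Ground-Truth Inputs

An input $U$ is a *ground-truth input* with *generating tree* $T$ if
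$$U=\sum_S y_SK_S,\qquad y_S\ge0,$$
where $S$ ranges over the non-singleton clusters of $T$. Equivalently, $U=f\circ d$ for an ultrametric $d$ and a non-increasing function $f$. We say that $U$ has *gap* $\gamma$ if $y_S\ge\gamma$ for all such $S\ne V$.

Every tree is generating for a constant input. The generating trees of $K_S$ are the trees that have $S$ as a cluster.

For a function $g$, let
$$\Gamma_g(T;w)=\sum_{\text{splits }(A,B)\text{ of }T} g(|A|,|B|)\sum_{u\in A,\,y\in B}w(u,y).$$
This cost function is *admissible* if its minimizers on every ground-truth input are exactly the generating trees.

**Theorem 2.1** (Cohen-Addad et al., 2017, Theorem 3.4). *$\Gamma_g$ is admissible if and only if $g$ is symmetric, $g$ is strictly increasing in each argument, and for each $s$ all trees have the same cost $\kappa(s)$ on the unit clique with $s$ points. In that case*
$$ab\,g(a,b)=\kappa(a+b)-\kappa(a)-\kappa(b).$$

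## 3 Choosing a Method: Five Axioms

### 3.1 The Axioms

A *method* $F$ assigns to every input $w$, on every finite set with at least two points, a nonempty set $F(w)$ of trees. Several trees in $F(w)$ indicate a tie.

1. **Symmetry.** $F(\pi w)=\pi F(w)$ for every permutation $\pi$ of $V$.
2. **Continuity.** If $w_i\to w$ and $T\in F(w_i)$ for all $i$, then $T\in F(w)$.
3. **Isolated points.** Let $w^+$ extend $w$ by a new point $x$ with zero similarity to all others. Then $T\in F(w)$ if and only if $(T,x)\in F(w^+)$.
4. **Robust admissibility.**
   (a) If $U$ is a ground-truth input, then $F(U)$ is its set of generating trees.
   (b) If $U$ has generating tree $T$ and gap $\gamma>0$, and $\|w-U\|_\infty<\gamma/2$, then $F(w)=\{T\}$.
5. **Pooling.** If $F(w)\cap F(w')\neq\emptyset$, then $F\big(\frac{w+w'}2\big)=F(w)\cap F(w')$.

Axiom 4(a) is the axiom of Cohen-Addad et al. The constant in 4(b) cannot be increased, because two different trees can have ground-truth inputs with gap $1$ at distance $1$ from each other (see the proof of Lemma 4.1).

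### 3.2 Characterizing the Methods That Satisfy the Axioms

**Theorem 3.1.** *A method $F$ satisfies Axioms 1–5 if and only if, for every input $w$,*
$$F(w)=\operatorname*{argmin}_T\ \operatorname{cost}(T;w).$$

We first describe the geometry of a method $F$ that satisfies the axioms.

By 4(a), $F(0)$ contains every tree, so Pooling gives $F(w/2)=F(w)$. Thus Pooling also holds for sums. Constant inputs likewise return every tree, so $F(w+tK_V)=F(w)$ for $t\ge0$. We use this to extend $F$ to weights of arbitrary sign. Axioms 1, 2, 4 and 5 remain valid for the extension.

The *cell* of $T$ is $R_T=\{w:T\in F(w)\}$. If $R_T\cap R_{T'}$ spans a hyperplane, we call it a *wall* between $T$ and $T'$.

**Lemma 3.2.** *Every cell is a closed convex cone with nonempty interior, and the following hold.*

*(i) If the sets $F(w_i)$ have a common tree and all $\lambda_i>0$, then*
$$F\Big(\sum_i\lambda_iw_i\Big)=\bigcap_iF(w_i).\tag{1}$$

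*(ii) If $w$ is interior to $R_T$, then $F(w)=\{T\}$.*

*(iii) If $v$ is in the relative interior of a wall between $T$ and $T'$, then the two cells fill the two halves of a small ball around $v$, and $F(v)=\{T,T'\}$.*

*Proof.* Pooling gives $F(\lambda w)=F(w)$ for positive integers $\lambda$, hence for positive rationals. Continuity extends this to positive reals. This yields (i) and shows that cells are closed convex cones.

A ground-truth input $U$ for $T$ with positive gap is interior to $R_T$ by 4(b). If $w$ is any interior point and $\varepsilon>0$ is small, then $F(w)=F(w-\varepsilon U)\cap F(U)=\{T\}$. This is (ii).

For (iii), each of the two cells is convex, contains a neighborhood of $v$ within the hyperplane, and contains a point off the hyperplane. So each contains a half-ball at $v$, and by (ii) the halves are opposite. A third cell containing $v$ would have interior points in the ball, contradicting (ii). ∎

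The main work is to locate the walls.

**Lemma 3.3.** *If $v$ lies on a wall between $T$ and $T'$, then $\operatorname{cost}(T;v)=\operatorname{cost}(T';v)$.*

Sections 4 and 5 prove this lemma. We first derive the theorem from it.

*Proof of Theorem 3.1.* The case $n=2$ is trivial, so let $n\geq 3$.

**If part.** Let $F$ return the minimizers of Dasgupta's cost. Symmetry is clear, and Continuity and Pooling follow from linearity in $w$. Axiom 3 holds because $\operatorname{cost}((T,x);w^+)=\operatorname{cost}(T;w)$ and deleting $x$ from any tree does not increase its cost. Axiom 4(a) is the admissibility of $g(a,b)=a+b$.

For 4(b), note that $n-c_T(u,y)$ counts the triples containing $u,y$ in which these two points are joined first. Hence
$$\operatorname{cost}(T;w)=n\sum_{\{u,y\}}w(u,y)-\sum_{\text{triples}}w(\text{the pair that }T\text{ joins first}).\tag{2}$$
Under the hypothesis of 4(b), $T$ joins the strictly heaviest pair first in every triple. Any other tree differs from $T$ on some triple, so it costs more.

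**Only if part.** Let $D_T$ be the closed convex cone of weights for which $T$ minimizes Dasgupta's cost. In its interior, $T$ is the only minimizer. Fix a ground-truth input $U$ for $T$ with positive gap. It is interior to both $D_T$ and $R_T$.

Suppose that $D_T\not\subseteq R_T$. Then $\operatorname{int}(D_T)\setminus R_T$ is nonempty and open. For each intersection $R_T\cap R_{T'}$ of codimension at least two, the span of that intersection together with $U$ is a proper subspace. Choose $w\in\operatorname{int}(D_T)\setminus R_T$ outside these finitely many subspaces.

Let $v$ be the last point of $R_T$ on the segment from $U$ to $w$. Then $v\ne U$, and $v$ also lies in another cell $R_{T'}$. By Lemma 3.2(ii) and the choice of $w$, the intersection $R_T\cap R_{T'}$ is a wall. Lemma 3.3 says that $T$ and $T'$ have equal cost at $v$. This is impossible, because $v\in\operatorname{int}(D_T)$.

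Thus $F(w)$ contains every minimizer, for every $w$. At an interior point of $R_T$ we have $F(w)=\{T\}$, so $T$ is a minimizer there. Taking closures gives $R_T=D_T$. ∎

Combining the theorem with the NP-hardness result of Dasgupta (2016) gives the following.

**Corollary 3.4.** *If $F$ satisfies Axioms 1–5, then finding a tree in $F(w)$ is NP-hard.*

## 4 Nearby Trees: Rotations

In this section and the next, $F$ satisfies Axioms 1–5. Here we find the walls between trees that differ by one rotation.

We need notation for breaking the ties at an input $z$ by a second input $v$. By Continuity, $F(z')\subseteq F(z)$ for all $z'$ near $z$. Hence $F(Mz+v)\subseteq F(z)$ for large $M$, and by (1) this set does not change when $M$ increases further. Call it $F_z(v)$.

One value of $M$ works for all $v$ in a bounded set. So $F_z$ satisfies Continuity and (1). Moreover,
$$F_z(v)=F(z)\cap F(v)\quad\text{whenever the right side is nonempty.}\tag{3}$$

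**Lemma 4.1.** *Let $T'$ arise from $T$ by the rotation $((A,B),C)\to((A,C),B)$. If $T\in F(w)$ and $w$ is constant on $A\times(B\cup C)$, then $T'\in F(w)$.*

*Proof.* Let $\mathcal C$ be the set of non-singleton clusters common to $T$ and $T'$. Put
$$U_0=2\sum_{S\in\mathcal C}K_S,\qquad U=U_0+K_{A,B},\qquad U'=U_0+K_{A,C},\qquad p=\frac{U+U'}2.\tag{4}$$
Since $K_{A,B}=K_{A\cup B}-K_A-K_B$, the input $U$ is a ground-truth input for $T$ with gap $1$. The same holds for $U'$ and $T'$.

Let $z$ vanish on $A\times(B\cup C)$, with $\|z\|_\infty\le1/2$. Then $p+z$ is within $1/2$ of both $U$ and $U'$. By 4(b) and Continuity, it lies in $R_T\cap R_{T'}$. So does $K_V$. The span of this convex cone therefore contains every input that is constant on $A\times(B\cup C)$.

Write $w=q'-q$ with $q,q'\in R_T\cap R_{T'}$. Then $T'\in F(q')=F(w)\cap F(q)$. ∎

Fix $S$ with $2\le|S|<n$. A tree having $S$ as a cluster consists of an *inner tree* on $S$ and an *outer tree* in which $S$ is a single leaf. Write $w=w_{\rm in}+w_{\rm out}$, where $w_{\rm in}$ is the part of $w$ on pairs inside $S$.

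**Lemma 4.2.** *The set $F_{K_S}(w_{\rm in})$ has the form $I_S(w)\times\{\text{all outer trees}\}$, and $F_{K_S}(w_{\rm out})$ has the form $\{\text{all inner trees}\}\times O_S(w)$. If some tree of $F(w)$ has $S$ as a cluster, then the set of such trees in $F(w)$ is $I_S(w)\times O_S(w)$.*

*Proof.* By 4(a), all trees in the two sets have $S$ as a cluster. The input $MK_S+w_{\rm in}$ vanishes on pairs not inside $S$, so Lemma 4.1 permits every rotation of the outer tree. The input $MK_S+w_{\rm out}$ is constant inside $S$, so it permits every rotation of the inner tree.

The two sets thus have the stated forms, and in particular they intersect. By (1), $F_{K_S}(w)=I_S(w)\times O_S(w)$. Now apply (3). ∎

By its definition, $I_S(w)$ depends only on the weights inside $S$. It is unchanged when a constant is added to those weights.

**Lemma 4.3.** *If $T\in F(w)$ contains $((A,B),C)$, then $\bar w(A,B)\ge\bar w(A,C)$.*

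*Proof.* Apply Lemma 4.2 in turn to each of $A,B,C$ that is not a singleton, each time replacing $w$ by $w_{\rm out}+MK_S$. This keeps $T$ in $F(w)$ and preserves the two averages. So we may assume that $w$ is constant inside each of the three sets.

Let $\pi$ permute the points within $A$, within $B$ and within $C$, and fix all others. By Lemma 4.1, $\pi^{-1}T\in F(w)$, so $T\in F(\pi w)$ by Symmetry. The average $\tilde w$ of all these inputs $\pi w$ lies in $R_T$. It equals $\alpha=\bar w(A,B)$ on $A\times B$ and $\beta=\bar w(A,C)$ on $A\times C$.

Suppose that $\alpha<\beta$. With the notation of (4), the input
$$p+\varepsilon\Big(\tilde w-\frac{\alpha+\beta}2K_V\Big)$$
lies in $R_T$. On $A\times(B\cup C)$ it differs from $U'$ by $\frac12-\frac{\varepsilon(\beta-\alpha)}2$ in absolute value, and elsewhere it differs by $O(\varepsilon)$. For small $\varepsilon>0$, Axiom 4(b) says that $F$ returns only $T'$ on it. This is a contradiction. ∎

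**Lemma 4.4.** *Two trees related by the rotation $((A,B),C)\to((A,C),B)$ share a wall, with normal*
$$d=\frac{K_{A,B}}{|A||B|}-\frac{K_{A,C}}{|A||C|}.\tag{5}$$

*Proof.* With the notation of (4), let $p'=p+\sum_{S\in\mathcal C}K_S$. By (1), every tree in $F(p')$ has all the clusters in $\mathcal C$. There are three such trees: $T$, $T'$, and the one containing $((B,C),A)$. Lemma 4.3 excludes the third, because $p'$ has a smaller average on $B\times C$ than on $B\times A$.

Thus $R_T$ and $R_{T'}$ cover a neighborhood of $p'$. By Lemma 4.3 they lie in the half-spaces $d\cdot w\ge0$ and $d\cdot w\le0$, respectively. Since $d\cdot p'=0$ and both cells are closed, both contain a neighborhood of $p'$ within the hyperplane $d\cdot w=0$. ∎

## 5 Distant Trees: Proof of Lemma 3.3

A wall may separate trees that have no nontrivial cluster in common, and it may lie far from all ground-truth inputs. Lemma 4.4 says nothing about such walls. The next lemma shows that all wall normals are governed, one row at a time, by a single family of numbers. Rotations then suffice to identify these numbers.

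**Lemma 5.1.** *Let $n\ge3$. There are real numbers $\varphi_T(u,y)$, indexed by trees and ordered pairs of distinct points, with the following properties.*

*(i) $\varphi_{\pi T}(\pi u,\pi y)=\varphi_T(u,y)$ for every permutation $\pi$.*

*(ii) If $T$ and $T'$ share a wall with normal $d$, then for each $u$ there is $\lambda_u\neq0$ such that*
$$\varphi_T(u,y)-\varphi_{T'}(u,y)=\lambda_u\,d(u,y)\qquad\text{for all }y\ne u.$$

We prove Lemma 5.1 in Section 5.2, after showing how it is used.

### 5.1 Identifying the Walls

*Proof of Lemma 3.3.*

**Step 1: $\varphi_T(u,y)$ depends only on $c_T(u,y)$.** By (5) and Lemma 5.1(ii), a rotation preserves $\varphi_T(u,y)$ unless the pair $\{u,y\}$ belongs to $A\times(B\cup C)$.

Let $S$ be the smallest cluster containing $u$ and $y$. The following rotations therefore preserve $\varphi_T(u,y)$:

* rotations within a child of $S$;
* rotations of the outer tree of $S$;
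* rotations $((z,B),C)\to((z,C),B)$ at $S$ whose pivot is a single point $z\ne u,y$.

The last kind transfers a point from one child of $S$ to the other. Together, these rotations connect all trees in which $S$ is the smallest cluster containing $u$ and $y$. So $\varphi_T(u,y)$ depends only on $u$, $y$ and $S$. By Lemma 5.1(i), it equals $f(|S|)$ for some function $f$.

**Step 2: $f$ is affine and not constant.** Let $4\le m\le n$, and take a rotation with $A=\{u\}$, $|B|=1$ and $|C|=m-2$. Row $u$ of (5) sums to zero, so this rotation preserves $\sum_y\varphi_T(u,y)$. That is,
$$f(2)+(m-2)f(m)=(m-2)f(m-1)+f(m).$$
Rearranging gives
$$\frac{f(m)-f(2)}{m-2}=\frac{f(m-1)-f(2)}{m-3}.$$
Hence $f$ is affine on $\{2,\dots,n\}$. Its slope is nonzero, because Lemma 5.1(ii) forces $\varphi$ to change across every wall.

Now fix any wall, between $T$ and $T'$, with normal $d$. Put $E=c_T-c_{T'}$. We have shown that there are numbers $\mu_u\ne0$ with
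$$E(u,y)=\mu_u\,d(u,y)\qquad\text{for all }u\ne y.\tag{6}$$
Both $E$ and $d$ are symmetric, so $\mu_u=\mu_y$ whenever $E(u,y)\ne0$.

**Step 3: one multiplier serves all rows.** Descending from the root, find a common cluster $S$ that $T$ and $T'$ split differently.

We first show that $E$ vanishes on pairs not inside $S$. This is trivial if $S=V$. Otherwise take a point $v_0$ on the wall with $F(v_0)=\{T,T'\}$. By Lemma 4.2, $F(v_0)$ contains the tree formed from the inner tree of $T'$ and the outer tree of $T$. This tree is not $T$, so it is $T'$. The two outer trees are therefore equal, as required.

Next, we show that the pairs with $E\ne0$ form a connected graph on $S$. If not, partition $S$ into nonempty sets $P$ and $P'$ with $E=0$ on $P\times P'$. Let $\chi,\chi':S\to\{\pm1\}$ describe the splits of $S$ in $T$ and $T'$. A pair in $S$ is separated by the split in $T$ exactly when $c_T=|S|$ on that pair, and likewise for $T'$. Hence
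$$\chi(u)\chi(y)=\chi'(u)\chi'(y)\qquad\text{for all }u\in P,\ y\in P'.$$
It follows that $\chi\chi'$ is constant on $S$. The two splits then coincide, contrary to the choice of $S$.

So $\mu_u$ has a common value $\mu$ on $S$. On pairs not inside $S$ we have $E=0$, and hence $d=0$ by (6). Therefore $E=\mu d$, and every $v$ on the wall satisfies
$$\operatorname{cost}(T;v)-\operatorname{cost}(T';v)=E\cdot v=0.\qquad∎$$

### 5.2 Measuring a Method with an Auxiliary Point

We attach a new point $x$ to $u$ and ask how strong the attachment must be before the method pulls $u$ out of $V$. This threshold is a real-valued function of the input, although the method itself outputs only trees. Its partial derivatives will be the numbers $\varphi_T(u,y)$.

*Proof of Lemma 5.1.* Fix $u\in V$ and $x\notin V$. On $V\cup\{x\}$ consider the input
$$z=K_V+K_{\{u,x\}}.$$
A tree on $V\cup\{x\}$ has *type I* if it is $(T,x)$ for a tree $T$ on $V$. It has *type II* if it is $((u,x),Q)$ for a tree $Q$ on $V\setminus\{u\}$.

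**Claim 5.2.** *$F(z)$ consists of all trees of types I and II.*

*Proof.* Take a tree in $F(z)$ that does not have type I. It contains $((A,x),C)$ for some $A,C\subseteq V$. Lemma 4.3 gives $\bar z(A,\{x\})\ge\bar z(A,C)=1$, so $A=\{u\}$. If the cluster $\{u,x\}\cup C$ had a sibling $D$, the same lemma would give
$$\tfrac12=\bar z(C,\{u,x\})\ge\bar z(C,D)=1.$$
Hence this cluster is the root, and the tree has type II.

Conversely, $F(z)$ is nonempty. Lemma 4.1 permits all rotations inside a cluster contained in $V$. It also permits the rotation with pivot $u$ between $((u,Q),x)$ and $((u,x),Q)$. These rotations connect all trees of the two types. ∎

For real weights $v$ on $V$ and $t\in\mathbb R$, define
$$G(v,t)=F_z\big(v^++tK_{\{u,x\}}\big).$$
The map $G$ satisfies Continuity and (1). Let $H(v)$ be the set $I_{V\setminus\{u\}}(v^+)$ of Lemma 4.2. It does not depend on the weights of pairs containing $u$.

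**Claim 5.3.** *For each $v$ there is a unique number $\tau(v)$ such that $G(v,\tau(v))$ contains trees of both types. Moreover,*
$$G(v,\tau(v))=\{(T,x):T\in F(v)\}\ \cup\ \{((u,x),Q):Q\in H(v)\}.\tag{7}$$
*The function $\tau$ is continuous. On each set $\{v:T\in F(v),\,Q\in H(v)\}$ it agrees with a linear function $\ell_{T,Q}$.*

*Proof.* By (3), $G(0,1)=F(z)\cap F(K_{\{u,x\}})$ is the set of type II trees. Since $Mz-K_{\{u,x\}}=(M-1)z+K_V$, the set $G(0,-1)=F(z)\cap F(K_V)$ is the set of type I trees.

By (1), if $G(v,t)$ contains a type I tree, then $G(v,t')$ contains only type I trees for $t'<t$. The corresponding statement holds for type II and $t'>t$. By Continuity and scaling, there is a constant $L$ such that only type I occurs for $t<-L\|v\|$ and only type II occurs for $t>L\|v\|$.

The values of $t$ at which the two types occur thus form two closed half-lines that cover $\mathbb R$ and meet in exactly one point. This point is $\tau(v)$, and $|\tau(v)|\le L\|v\|$.

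To prove (7), apply Lemma 4.2 to the input $Mz+v^++\tau(v)K_{\{u,x\}}$, which equals $v$ plus a constant inside $V$. With $S=V$, the lemma shows that its type I trees are the trees of $F_{K_V}(v^+)$. For large $M$ the input $v+MK_V$ on $V$ is nonnegative, so Axiom 3 identifies these trees as $(T,x)$ with $T\in F(v)$. With $S=V\setminus\{u\}$, the lemma shows that the type II trees are those with $Q\in H(v)$.

Finally, for fixed $T$ and $Q$ consider
$$\{(v,t):\ (T,x)\in G(v,t)\ \text{ and }\ ((u,x),Q)\in G(v,t)\}.$$
This is a closed convex cone. By (7), it is the graph of $\tau$ over $\{v:T\in F(v),\,Q\in H(v)\}$. So $\tau$ is additive and positively homogeneous there, and agrees with a linear function. The whole graph of $\tau$ is a finite union of these closed sets, and $\tau$ is locally bounded. Hence $\tau$ is continuous. ∎

**Definition of $\varphi$.** Let $W_u$ be the space of weights on $V$ supported on pairs containing $u$. If $v$ is interior to $R_T$ and $s\in W_u$ is small, then $T\in F(v+s)$ and $H(v+s)=H(v)$. Therefore
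$$\tau(v+s)-\tau(v)=\ell_{T,Q}(s)\qquad\text{for every }Q\in H(v).$$
This linear function on $W_u$ has finitely many possible values as $v$ varies. By the left side of the equation, it varies continuously with $v$. It is therefore constant on the connected set $\operatorname{int}(R_T)$. Denote it by $\Phi_T$, and define $\varphi_T(u,y)$ by
$$\Phi_T(s)=\sum_{y\ne u}\varphi_T(u,y)\,s(u,y).$$
By continuity of $\tau$ and convexity of $R_T$,
$$\tau(v+s)-\tau(v)=\Phi_T(s)\qquad\text{whenever }v,\,v+s\in R_T\text{ and }s\in W_u.\tag{8}$$
We carry out this construction for every $u$, with the same $x$. It commutes with permutations of $V$, which gives property (i).

**Behavior at a wall.** Let $v$ be in the relative interior of a wall between $T$ and $T'$. Orient its normal $d$ so that, near $v$, the cell $R_T$ lies on the side $d\cdot w\ge0$.

If $s\in W_u$ is small and $d\cdot s=0$, then $v+s$ lies in both cells, and (8) gives $\Phi_T(s)=\Phi_{T'}(s)$. Thus $\Phi_T-\Phi_{T'}$ is a multiple $\lambda_u$ of the restriction of $d$ to $W_u$. If that restriction is zero, take $\lambda_u=1$.

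Otherwise choose a small $s\in W_u$ with $d\cdot s>0$. Then $F(v+s)=\{T\}$ and $F(v-s)=\{T'\}$. Suppose that $\lambda_u=0$. By (8),
$$\tau(v+s)+\tau(v-s)=2\tau(v).$$
The two sets $G(v\pm s,\tau(v\pm s))$ share a type II tree, because $H(v+s)=H(v-s)$. By (1), their intersection is $G(v,\tau(v))$, and this set contains $(T',x)$. Then (7) gives $T'\in F(v+s)$, a contradiction. So $\lambda_u\ne0$, which proves (ii). ∎

This completes the proof of Theorem 3.1.

## 6 Varying the Axioms

**Proposition 6.1.** *Theorem 3.1 becomes false if Pooling, Symmetry or Continuity is omitted. It also becomes false if $\gamma/2$ in Axiom 4(b) is replaced by $\rho\gamma$ for any fixed $0<\rho<1/2$.*

*Proof.* We use one observation. If a linear objective ties two trees along a rotation wall of Dasgupta's cost, then the difference of their coefficient vectors is a multiple of (5).

*Smaller tolerance.* Let $g_1(a,b)=-1/(ab)$. Every tree costs $1-n$ on the unit clique, so $\Gamma_{g_1}$ is admissible by Theorem 2.1. Minimize $\operatorname{cost}+\varepsilon\Gamma_{g_1}$, where $0<\varepsilon<(1-2\rho)/3$. All axioms other than 4(b) hold as in the proof of Theorem 3.1.

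Suppose $T'$ differs from the ground-truth tree $T$ on $\Delta>0$ triples. At the split separating a pair $\{u,y\}$, the sizes of the two sides change by at most $2$ in total for each differing triple containing that pair. Since $g_1$ is $1$-Lipschitz in each argument, the coefficient vectors of $\Gamma_{g_1}$ for $T$ and $T'$ differ by at most $6\Delta$ in $\ell_1$ norm. Using (2), noise below $\rho\gamma$ leaves $T'$ more expensive than $T$ by at least
$$(1-2\rho)\gamma\Delta-6\varepsilon\rho\gamma\Delta>0.$$
The method differs from Dasgupta's. A rotation with $|A|=|B|=1$ and $|C|=2$ changes its coefficients on $B\times C$, because $g_1(2,2)\ne g_1(3,1)$, whereas (5) vanishes there.

*Without Continuity.* Minimize Dasgupta's cost and break ties by minimizing $\Gamma_{g_1}$. The other axioms hold as before, and the same rotation shows that some ties are broken.

*Without Symmetry.* Fix a positive weight for every possible triple of points, and minimize (2) with its triples weighted accordingly. Whenever some tree joins a heaviest pair first in every triple, the minimizers are exactly the trees that do so, as they are for Dasgupta's cost. This gives Axiom 4. The tree $(T,x)$ is optimal on every triple containing an isolated point $x$, which gives Axiom 3. If $\{a,b,c\}$ and $\{a',b,c\}$ have different weights, the rotation with $A=\{a,a'\}$, $B=\{b\}$ and $C=\{c\}$ distinguishes this method from Dasgupta's.

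*Without Pooling.* Return all trees that average-linkage can produce under some breaking of ties. Axioms 1–3 are immediate. On a ground-truth input, every output is generating (Cohen-Addad et al., 2017, Theorem 7.1). Every generating tree arises by performing its merges in order of decreasing similarity.

For 4(b), assume inductively that all current clusters belong to $T$. If two of them are not siblings, then one has its parent strictly below their lowest common ancestor. That cluster is strictly more similar to another current cluster under its parent. Hence only siblings are merged. The example in Section 1 shows that Pooling fails. ∎

**Remark 6.2.** The constant $1/2$ disappears if noise is applied to the ultrametric before it is converted to similarities. Replace 4(b) by the following condition.

> For every ultrametric $d$ whose dendrogram is a binary tree $T$, there is $\varepsilon>0$ such that $F(f\circ d')=\{T\}$ for all dissimilarities $d'$ with $\|d'-d\|_\infty<\varepsilon$ and all strictly decreasing $f:\mathbb R_+\to\mathbb R_+$.

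Together with the other axioms, this implies 4(b). Cells are still closed convex cones. Fix a split $(A,B)$ of $T$ and a set $Y\subseteq A\times B$. Choose $d$ so that every node outside the subtree on $A\cup B$ is higher than this split. Lower the distances in $Y$ slightly, raise the other distances in $A\times B$ slightly, and let $f$ tend to a step function. Continuity gives $K_A+K_B+\mathbf 1_Y\in R_T$.

Now let $w$ be as in 4(b). Each pair is heavier than every pair separated at a proper ancestor of its own split. So the indicator of every upper level set of $w$ is a sum of inputs of the kind just obtained, and $w\in R_T$. These inputs $w$ form an open set. The argument for Lemma 3.2(ii), with $f\circ d$ in place of $U$, then gives $F(w)=\{T\}$.

Thus, in the presence of the other axioms, robustness to arbitrarily small perturbations of the ultrametric already forces Dasgupta's cost.

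## 7 Worst-Case Hardness of All Admissible Cost Functions

Call a tree *admissibly optimal* for $w$ if it minimizes $\Gamma_g(\cdot\,;w)$ for at least one admissible $\Gamma_g$. The function $g$ may depend on $w$, and we assume nothing about its growth or computability.

**Theorem 7.1.** *Finding an admissibly optimal tree is NP-hard, even when all weights lie in $\{0,1,n^3\}$.*

The reduction first restricts the shape of the tree. An *$r$-caterpillar* is a tree built from the leaf $r$ by joining the other points to it one at a time.

**Lemma 7.2.** *Suppose $w(r,y)=n^3$ for all $y\ne r$, and all other weights lie in $[0,1]$. Then every admissibly optimal tree is an $r$-caterpillar.*

In both proofs, fix an admissible $g$ for which the tree is optimal. Subtracting a constant from $g$ changes neither admissibility nor the minimizers. So assume $g(1,1)=0$, and hence $g\ge0$. The function $h(j)=g(j,1)$ is strictly increasing, with $h(1)=0$.

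*Proof of Theorem 7.1.* Deciding whether a simple cubic graph has a proper $3$-edge-coloring is NP-complete (Holyer, 1981). Given such a graph with $3m$ edges, take as points its edges together with one more point $r$, so that $n=3m+1$. Give weight $n^3$ to the pairs containing $r$. Give two edges weight $0$ if they share an endpoint, and weight $1$ otherwise.

By Lemma 7.2, an admissibly optimal tree corresponds to an ordering $e_1,\dots,e_{3m}$ of the edges. The pair $\{e_i,e_j\}$ with $i<j$ is charged $h(j)$ per unit of weight. Let $\deg_j(y)$ be the number of edges among $e_1,\dots,e_j$ incident to a vertex $y$. Summation by parts shows that, up to a term independent of the ordering, the cost is
$$\sum_{j=1}^{3m-1}\big(h(j+1)-h(j)\big)\sum_y\binom{\deg_j(y)}2.$$
Every coefficient is positive. Subject to $\sum_y\deg_j(y)=2j$, the inner sum is smallest exactly when the degrees differ by at most one.

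If the graph is $3$-edge-colorable, listing the color classes consecutively attains this minimum for all $j$ at once. Every optimal ordering must then do the same. Its first $m$ edges have all degrees equal to $1$, and its first $2m$ edges have all degrees equal to $2$. So its three consecutive blocks of $m$ edges are perfect matchings.

The graph is therefore $3$-edge-colorable if and only if these three blocks form a coloring. This can be checked without knowing $g$. ∎

*Proof of Lemma 7.2.* Evaluating a caterpillar on the unit clique gives $\kappa(s)=\sum_{j=1}^{s-1}jh(j)$.

Consider a split above $r$, with $a$ points on the side of $r$ and $b$ points on the other side. By Theorem 2.1, the pairs containing $r$ pay $n^3$ times
$$b\,g(a,b)=\sum_{j=0}^{b-1}h(a+j)+e(a,b),\qquad e(a,b)=\frac1a\sum_{j=1}^{b-1}j\big(h(a+j)-h(j)\big)\ge0.$$
For $b\ge2$, replacing each factor $j$ by $1$ and using $h(a+j)\ge h(j+1)$ gives
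$$e(a,b)\ge\frac{h(a+b-1)-h(1)}a\ge\frac{h(a+b-1)}n.$$

Suppose the tree is not an $r$-caterpillar. Then some split above $r$ has $b\ge2$. Let $s=a+b\ge3$, and replace the subtree at this split by an $r$-caterpillar on the same $s$ points. Only pairs inside the subtree change their charge.

Before the replacement, the pairs in this subtree containing $r$ paid $n^3\sum_{j=1}^{s-1}h(j)$, plus $n^3$ times the terms $e(\cdot,\cdot)$ along the path to $r$. Afterwards they pay only the first amount. The saving is at least $n^2h(s-1)$.

Every other pair in the subtree now pays at most $h(s-1)$, and previously paid a nonnegative amount. The increase is at most $\binom s2h(s-1)$. Since $h(s-1)>0$, the total cost strictly decreases, which contradicts optimality. ∎
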